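\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem,cite}

\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\Mod{\mathscr M}
\def\PW{\mathsf{PW}}
\def\B{\mathsf B}
\def\Q{\mathcal Q}
\def\Hy{\mathcal H}
\def\T{\mathrm T}
\def\d{\mathrm d}
\def\e{\mathrm e}
\def\i{\mathrm i}
\def\eps{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Stable Recovery from Modulo Hysteresis Samples\\ with Separated Folds and Overlapping Transients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beckmann and Jeschke proved that a bandlimited signal can be recovered from noise-free generalized modulo hysteresis samples if the folding is confined to a bounded time interval. This paper treats bounded noise and folding that never stops, with transients of any length. We assume that the folding times are separated and that the transition is known and has a Riemann integrable speed. The signal, up to a multiple of the fold height, and the folding times then depend Lipschitz continuously on sufficiently dense samples, uniformly in time and for every bandwidth and separation, if and only if the Fourier transform of the speed vanishes on no two-sided arithmetic progression. Necessity refers to the class of all separated folding patterns. For polynomial transitions of degree at least two, the Nyquist rate plus a fixed number of samples per separation time suffices to recover the signal stably. The linear transition fails the criterion. For this transition and the encoder with transient independent folding times, we show that dense sampling is stable under every amplitude bound exactly when bandwidth times transient length is below $\pi$.
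\end{abstract}

\section{Introduction}

Shannon's theorem~\cite{Shannon} represents a signal $g\in\PW_\Omega$ by samples with period $\T\le\pi/\Omega$, provided that the converter can record their amplitudes. Unlimited sampling~\cite{BKR} removes this proviso by reducing $g$ modulo $2\lambda$ before it is sampled. For ideal folds, every $\T<\pi/\Omega$ still determines $g$~\cite{BK,RO}, and inversion is Lipschitz stable under an energy bound~\cite{RS}.

A physical fold takes a time $\alpha>0$ and has a height $\gamma=2\lambda-h$ that depends on a hysteresis parameter $h$. Florescu, Krahmer and Bhandari~\cite{FKB} modelled the transition as linear and derived error bounds for a thresholding algorithm when $\alpha\le\T$. Extending~\cite{BJ25}, Beckmann and Jeschke~\cite{BJ} allowed a general \emph{folding function} $j_\alpha$ and introduced three encoders $\Mod_H$, $\Mod_\lambda^{h,j_\alpha}$ and $\Mod_{\lambda,\sigma}^{h,j_\alpha}$. Each has an output
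\begin{equation}\label{eq:model}
g_\lambda(t)=g(t)-\gamma\sum\nolimits_p s_p\,j_\alpha(t-\tau_p),\qquad s_p\in\{\pm1\}.
\end{equation}
Their recovery theorem~\cite[Theorem~6]{BJ} states that orthogonal matching pursuit reconstructs $g\in\PW_\Omega$ from $(g_\lambda(n\T))_{n\in\Z}$ if $\T<\pi/\Omega$ and the \emph{return property} holds, that is, $g_\lambda(t)=g(t)$ for $|t|\ge\rho$. Three restrictions remain:
\begin{enumerate}[label=\Roman*)]
\item the samples are exact, and stability of the signal and of the folding times is left open in~\cite{BJ};\label{L1}
\item the signal has finite energy and the folding must end;\label{L2}
\item all but finitely many samples must be unaffected by transients.\label{L3}
\end{enumerate}

For exact data and a signal that is unfolded in the remote past, the return property is easy to dispense with, because an oversampled bandlimited signal is determined by its past samples. This classical fact underlies~\cite{RO}, but by itself it gives no error bound that is uniform in time. The difficulty is to remove \ref{L1}--\ref{L3} together. Once transients overlap, every sample may be displaced by an unknown real number, and faster sampling produces no unaffected samples.

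We show that, for folding times at least $\sigma$ apart, the only obstruction is a resonance of the folding function. We call $j_\alpha$ \emph{resonant} if the Fourier transform of $j_\alpha'$ vanishes on a two-sided arithmetic progression. Separation is automatic for $\Mod_H$ and $\Mod_{\lambda,\sigma}^{h,j_\alpha}$, whereas for $\Mod_\lambda^{h,j_\alpha}$ it is a hypothesis. The proof combines Beurling's method of weak limits~\cite{Beurling} with the structure theory of tilings and Fourier quasicrystals~\cite{Meyer,KL,LO15,LO17}.

\paragraph*{Contribution}
For known folding functions with Riemann integrable speed, we obtain
\begin{enumerate}[label=\roman*)]
\item a characterization (Theorem~\ref{thm:main}): bounded bandlimited signals, modulo $\gamma\Z$, and arbitrary $\sigma$-separated folding times are jointly Lipschitz stable under dense sampling, for all $\Omega$ and $\sigma$, if and only if $j_\alpha$ is not resonant;
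\item an explicit condition (Theorem~\ref{thm:poly}): for polynomial transitions of degree $d\ge2$, the signal is stable if $1/\T>\Omega/\pi+8(d+1)/\sigma$, however many transients overlap;
\item a critical bandwidth (Theorem~\ref{thm:linear}): $\Mod_H$ with the linear transition, which is resonant, admits stable recovery in $\PW_\Omega$ under every amplitude bound if and only if $\alpha\Omega<\pi$.
\end{enumerate}
Under the hypotheses of~\cite[Theorem~6]{BJ}, an elementary argument also gives stability of the signal for every $\T<\pi/\Omega$ (Proposition~\ref{prop:clean}). When folding persists, joint recovery needs a higher rate (Proposition~\ref{prop:rate}). Our bounds hold for any reconstruction in the model class that is consistent with the data. We do not give a fast algorithm, and the sampling periods in i) and iii) come from compactness arguments.

\paragraph*{Paper overview}
Section~\ref{sec:model} defines stability and studies resonance. Section~\ref{sec:stable} proves the recovery theorems, which Section~\ref{sec:comparison} compares with the earlier guarantee. Section~\ref{sec:conclusion} lists open questions.

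\section{Generalized Modulo Samples and Resonance}\label{sec:model}

We write $\widehat f(\omega)=\int f(t)\e^{-\i\omega t}\,\d t$ and call the support of $\widehat f$ the spectrum of $f$. The space $\B_\Omega\supset\PW_\Omega$ consists of the bounded real functions with spectrum in $[-\Omega,\Omega]$. A \emph{progression} is a set $x+P\Z$ with $P>0$. Unless stated otherwise,
\[
j_\alpha(t)=\int_{-\infty}^t\varphi(x)\,\d x,
\]
where the \emph{speed} $\varphi$ is real, Riemann integrable, zero outside $[0,\alpha]$ and of integral one. This covers all piecewise $C^1$ folding functions. It also covers those satisfying condition $(\mathrm C_2)$ of~\cite{BJ}, which requires $\varphi$ to be nonnegative and nonincreasing on $[0,\alpha]$.

\subsection{Encoders and stability}

With the fold counter $Q=\sum_p s_p\mathbf 1_{[\tau_p,\infty)}$, equation~\eqref{eq:model} becomes
\begin{equation}\label{eq:conv}
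g_\lambda=g-\gamma\,\varphi*Q .
\end{equation}
Let $\Q_\sigma$ be the set of right-continuous step functions $Q\colon\R\to\Z$ whose jumps have size $\pm1$ and are at least $\sigma$ apart. We use~\eqref{eq:conv} for all $(g,Q)\in\B_\Omega\times\Q_\sigma$, so there need not be a first or a last fold.

The encoder $\Mod_H$, with $0<h<2\lambda$, starts from $Q=0$ and folds whenever $g-\gamma Q$ reaches $\pm\lambda$. Thus $|g-\gamma Q|\le\lambda$ and
\begin{equation}\label{eq:rule}
g(\tau_p)=\gamma Q(\tau_p-)+\lambda s_p .
\end{equation}
The values of $g$ at consecutive folds differ by $h$ or $\gamma$. Hence, as noted in~\cite{FKB,BJ}, $\|g\|_\infty\le A$ implies $Q\in\Q_\sigma$ with
\begin{equation}\label{eq:sep}
\sigma=\min\{h,\gamma\}/(\Omega A).
\end{equation}
The other two encoders fold when $|g_\lambda|\ge\lambda$. The delayed encoder $\Mod_{\lambda,\sigma}^{h,j_\alpha}$ waits a time $\sigma$ after each fold, so its counter lies in $\Q_\sigma$ for every input.

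For two pairs $(g,Q)$ and $(\tilde g,\tilde Q)$ we always put
\[
u=g-\tilde g,\qquad q=Q-\tilde Q,\qquad
\eps=\sup_{n\in\Z}|g_\lambda(n\T)-\tilde g_\lambda(n\T)|,\qquad
\|q\|_*=\sup_{t\in\R}\int_t^{t+\sigma}|q| .
\]
Replacing $(g,Q)$ by $(g+k\gamma,Q+k)$ with $k\in\Z$ leaves the output unchanged, which leads to the following notion.

\begin{definition}
A class of pairs is \emph{stable at $\T$} if there are $C,\eps_0>0$ such that any two of its pairs with $\eps\le\eps_0$ satisfy
\begin{gather}
\|u-k\gamma\|_\infty\le C\eps,\tag{$\mathrm S_1$}\label{S1}\\
\|q-k\|_*\le C\eps\tag{$\mathrm S_2$}\label{S2}
\end{gather}
for some $k\in\Z$. It is \emph{signal stable at $\T$} if this holds with~\eqref{S1} alone.
\end{definition}

The case $\eps=0$ is identifiability. For signals in $\PW_\Omega$, decay forces $k=0$ once $C\eps<\gamma$. If the samples carry noise of size at most $\eta\le\eps_0/2$, then any pair in the class that fits them within $\eta$ has error at most $2C\eta$. The next lemma shows that~\eqref{S2} controls every single folding time.

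\begin{lemma}\label{lem:match}
Let $Q,\tilde Q\in\Q_\sigma$ and $0<\delta=\|q\|_*<\sigma/4$. Then the jumps can be paired, $\tau_p\leftrightarrow\tilde\tau_p$, so that $Q(\tau_p\pm)=\tilde Q(\tilde\tau_p\pm)$, $|\tau_p-\tilde\tau_p|\le\delta$ and
\[
q=\sum\nolimits_p s_p\bigl(\mathbf 1_{[\tau_p,\infty)}-\mathbf 1_{[\tilde\tau_p,\infty)}\bigr).
\]
Moreover, $|\tau_p-\tilde\tau_p|\ge\delta/3$ for some $p$.
\end{lemma}

\begin{proof}
Every open interval of length $\sigma/4$ contains a zero of the integer-valued function $q$. Choose one within $\sigma/4$ on each side of $\tau_p$. Between these zeros $\tilde Q$ changes by $s_p$, so it jumps exactly once, at a point $\tilde\tau_p$. Since $|q|=1$ between $\tau_p$ and $\tilde\tau_p$, their distance is at most $\delta$. The same argument applies with $Q$ and $\tilde Q$ exchanged, which gives the pairing and the formula. A window of length $\sigma$ meets at most two of the intervals between partners, which gives the last claim.
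\end{proof}

We use two standard compactness facts. A bounded sequence in $\B_\Omega$ has a subsequence that converges locally uniformly, with all derivatives, to an element of $\B_\Omega$. A sequence in $\Q_\sigma$ that is bounded at $0$ has a subsequence that converges in $L^1_{\rm loc}$ to an element of $\Q_\sigma$, and its jumps converge as well.

We also use Beurling's sampling theorem~\cite{Beurling} in the following form. Let $D_0>\Omega/\pi$, and let $X\subset\T\Z$ have at least $D_0|I|-N$ points in every interval $I$. Then
\begin{equation}\label{eq:beurling}
\|f\|_\infty\le C(\Omega,\T,D_0,N)\,\sup\nolimits_X|f|\qquad\text{for all }f\in\B_\Omega .
\end{equation}
The constant is uniform in $X$, since otherwise a limit of translates would give a nonzero $f$ vanishing on such a set.

\subsection{Resonant folding functions}

\begin{definition}
The folding function $j_\alpha$ is \emph{resonant} if the set $Z$ of real zeros of $\widehat\varphi$ contains a progression.
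\end{definition}

By Poisson summation, $\omega_0+\frac{2\pi}P\Z\subset Z$ is equivalent to
\begin{equation}\label{eq:poisson}
\sum\nolimits_{p\in\Z}\e^{\i\omega_0pP}\varphi(t-pP)=0\qquad\text{for almost all }t .
\end{equation}
The criterion is easy to decide for the classes considered in~\cite{BJ}.

\begin{proposition}\label{prop:examples}
A folding function satisfying $(\mathrm C_2)$ is resonant if and only if it is piecewise linear with all corners in a lattice $P\Z$. A folding function that is a polynomial of degree at least two on $[0,\alpha]$ is not resonant.
\end{proposition}

\begin{proof}
Under $(\mathrm C_2)$ there is a finite positive measure $\nu$ on $(0,\alpha]$ with $\varphi(t)=\nu((t,\infty))$ for almost all $t>0$. Hence
\[
\i\omega\,\widehat\varphi(\omega)=\int(1-\e^{-\i\omega x})\,\d\nu(x).
\]
Taking real parts shows that $\omega\ne0$ lies in $Z$ exactly when $\nu$ is carried by $\frac{2\pi}\omega\Z$. In that case all nonzero multiples of $\omega$ lie in $Z$, and the odd ones form a progression.

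Now let $\varphi$ agree on $(0,\alpha)$ with a polynomial $\Phi$, and assume~\eqref{eq:poisson}. Compare the polynomial pieces of the sum on the two sides of $t=0$. This gives $\Phi=0$ if $\alpha\notin P\Z$, and $\Phi(t)=\e^{-\i\omega_0\alpha}\Phi(t+\alpha)$ otherwise. In both cases $\Phi$ is constant.
\end{proof}

Of the three transitions tested in~\cite{BJ}, the linear one is therefore resonant, while the quadratic and cubic ones are not.

\subsection{Point measures with sparse spectrum}

Since $\widehat\varphi$ is entire of exponential type with $\widehat\varphi(0)=1$, Jensen's formula gives
\begin{equation}\label{eq:count}
\#(Z\cap[-R,R])=O(R).
\end{equation}
This is the only property of $Z$ needed in the next result. In case (a) we follow Meyer's argument~\cite{Meyer}, as applied to tilings by Kolountzakis and Lagarias~\cite{KL}. In case (b) we use the difference-set method of Lev and Olevskii, who treated spectra with boundedly many points per unit interval~\cite{LO17}. The zeros of $\widehat\varphi$ need not have this property, so we first pass to a typical limit of modulations.

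\begin{proposition}\label{prop:rigid}
Let $m=\sum_{\tau\in\Lambda}a_\tau\delta_\tau\ne0$ have bounded nonzero weights and spectrum in $[-\Omega,\Omega]\cup Z$. Assume that
\begin{enumerate}[label=(\alph*)]
\item the weights are integers and $\Lambda$ is a union of two $\sigma$-separated sets, or
\item $\Lambda$ is $\sigma$-separated.
\end{enumerate}
Then $Z$ contains a progression.
\end{proposition}

\begin{proof}
We recall a fact about translation bounded measures. If $\omega$ is not an accumulation point of the spectrum, then $\widehat m=2\pi c(\omega)\delta_\omega$ near $\omega$, where
\begin{equation}\label{eq:bohr}
c(\omega)=\lim_{R\to\infty}\frac1{2R}\int_{-R}^R\e^{-\i\omega t}\,\d m(t).
\end{equation}
Indeed, a smooth frequency cutoff around $\omega$ yields a bounded function with spectrum in $\{\omega\}$, hence a multiple of $\e^{\i\omega t}$. The remainder has no spectrum near $\omega$ and contributes nothing to the mean. In particular, the numbers $c(\omega)$ are uniformly bounded.

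\smallskip
\underline{Step 1:} We determine the structure of $m$ in case (a). Choose Schwartz functions $\psi,\theta$ with compact spectra such that $\widehat\psi=1$ near $[-\Omega,\Omega]$ and $\theta(0)=1$. Then
\[
\theta(R\,\cdot)*(m-\psi*m)(t)=\frac1R\sum_{\omega\in Z,\,|\omega|>\Omega}\widehat\theta(\omega/R)\bigl(1-\widehat\psi(\omega)\bigr)c(\omega)\,\e^{\i\omega t}.
\]
By~\eqref{eq:count}, the coefficients on the right have bounded $\ell^1$ norm as $R\to\infty$. The left side tends pointwise to $m(\{t\})$, because $\psi*m$ is bounded. By weak compactness, $t\mapsto m(\{t\})$ is the Fourier transform of a finite measure on the Bohr compactification of $\R$.

Cohen's idempotent theorem~\cite{Cohen} says that the level sets of an integer-valued transform of this kind lie in the ring generated by cosets of subgroups of $\R$. A locally finite set in this ring differs by a finite set from a finite union of progressions~\cite{Rosenthal}; see also~\cite{KL}. By inclusion and exclusion,
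\begin{equation}\label{eq:periodic}
m=m_0+m_1+\dots+m_r,
\end{equation}
where $m_0$ has finite support and $m_1,\dots,m_r$ are periodic, with finitely many atoms per period and pairwise incommensurable periods.

\smallskip
\underline{Step 2:} In case (b), we find a measure with support $\Lambda$ whose spectrum has few large clusters. Let $G$ be the closure of the points $e_\omega=(\e^{-\i\omega\tau})_{\tau\in\Lambda}$, $\omega\in\R$, in the product of unit circles. It is a compact metrizable group, and translation by $e_\omega$ is a uniquely ergodic flow for its Haar measure. For $\chi\in G$ let $S(\chi)$ be the spectrum of $\chi m=\sum\chi_\tau a_\tau\delta_\tau$, and put
\[
N(\chi)=\#\bigl(S(\chi)\cap(-2,2)\bigr)\in[0,\infty].
\]
Then $S(e_\omega\chi)=S(\chi)-\omega$. The distribution $\chi m$ depends continuously on $\chi$, and having spectrum in a given open interval is an open condition. Hence $N$ is lower semicontinuous, and so it is an increasing limit of continuous functions. Equidistribution and~\eqref{eq:count} give
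\[
\int_GN\le\liminf_{R\to\infty}\frac1R\int_{\Omega+2}^{\Omega+2+R}N(e_\omega)\,\d\omega<\infty .
\]
Set $N_M=N\mathbf 1_{\{N>M\}}$ and $I_M=\int_GN_M$, so that $I_M\to0$. By Birkhoff's theorem we can fix $\chi$ such that the symmetric means of $\omega\mapsto N_M(e_\omega\chi)$ tend to $I_M$ for all $M=0,1,\dots$. Write $S=S(\chi)$.

Call $s\in S$ \emph{$M$-crowded} if $(s-1,s+1)$ contains more than $M$ points of $S$. The number of $M$-crowded points in $(\omega-1,\omega+1)$ is at most $N_M(e_\omega\chi)$. Integration in $\omega$ yields
\begin{equation}\label{eq:crowd}
\#\{s\in S\cap[-R,R] : s\text{ is $M$-crowded}\}\le(I_M+o(1))R .
\end{equation}
For $M=0$ this counts all of $S$. Thus $S$ is locally finite, and $\widehat{\chi m}$ is a measure with bounded nonzero weights on $S$.

\smallskip
\underline{Step 3:} We show that $S$ is separated. Fix $\eta\in S-S$ and let $S_\eta=\{s\in S : s+\eta\in S\}$. Take a smooth $\psi$ supported in $(-\sigma/8,\sigma/8)$ with $\widehat\psi(s)\widehat\psi(s+\eta)\neq0$ for some $s\in S_\eta$. Then
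\[
f(t)=\psi*(\chi m)(t)=\sum\nolimits_{s\in S}b_s\e^{\i st}
\]
converges absolutely. Since $\Lambda$ is $\sigma$-separated, $f(t+x)\overline{f(t)}=0$ for all $t$ whenever $|x-\sigma/2|\le\sigma/4$. Taking the coefficient of $\e^{-\i\eta t}$, we find that the summable, nonzero sequence $\beta_s=b_s\overline{b_{s+\eta}}\,\e^{\i s\sigma/2}$ satisfies
\[
\sum\nolimits_{s\in S_\eta}\beta_s\e^{\i sx}=0\qquad\text{for }|x|\le\sigma/4 .
\]
Consider the nonzero meromorphic function $F(z)=\sum\beta_s/(z-s)$. For $y=\operatorname{Im}z>0$ we have $1/(z-s)=-\i\int_0^\infty\e^{\i(z-s)x}\,\d x$, and there is an analogous formula for $y<0$. Therefore
\[
|F(z)|\le\|\beta\|_1\,|y|^{-1}\e^{-\sigma|y|/4}.
\]
Jensen's formula now bounds the number of poles from below:
\begin{equation}\label{eq:jensen}
\int_1^R\#\bigl(S_\eta\cap[-r,r]\bigr)\frac{\d r}r\ge\frac{\sigma R}{2\pi}-O(1).
\end{equation}
Choose $M$ with $I_M<\sigma/(4\pi)$. By~\eqref{eq:crowd}, the points that are not $M$-crowded contribute at least $\sigma R/(4\pi)$ to~\eqref{eq:jensen} for large $R$. Each of them lies in at most $M$ of the sets $S_\eta$ with $0<\eta<1$. Summing over any $L$ distinct $\eta\in(S-S)\cap(0,1)$ and letting $R\to\infty$ gives $L\sigma/(4\pi)\le MI_0$. So $(S-S)\cap(0,1)$ is finite, and $S$ is separated.

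By~\cite[Theorem~1]{LO15}, if a tempered complex measure on $\R$ and its Fourier transform are both point measures on separated sets, then its support lies in finitely many translates of one lattice. Applied to $\chi m$, this gives
\begin{equation}\label{eq:lattice}
\Lambda\subset\bigcup\nolimits_{\nu=1}^r(x_\nu+P\Z)
\end{equation}
with disjoint cosets.

\smallskip
\underline{Step 4:} We conclude in both cases. A nonzero point measure is not bandlimited, so $c(\omega_0)\ne0$ for some $|\omega_0|>\Omega$. We claim that there are $P>0$ and a finite sum $E(l)=\sum_\nu b_\nu\e^{-2\pi\i lx_\nu/P}$ with
\[
c(\omega_0+2\pi l/P)=E(l)\qquad\text{for all $l\in\Z$ with }|\omega_0+2\pi l/P|>\Omega .
\]
In case (a), the dual lattices of the periods in~\eqref{eq:periodic} meet only at $0$. Exactly one of them contains $\omega_0$, and we apply~\eqref{eq:bohr} to the corresponding measure. In case (b), we split~\eqref{eq:bohr} at $\omega_0$ according to~\eqref{eq:lattice} and let $b_\nu$ be the limits of the parts along a common sequence $R\to\infty$. Replacing $\omega_0$ by $\omega_0+2\pi l/P$ multiplies the $\nu$th part by $\e^{-2\pi\i lx_\nu/P}$.

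By the Skolem--Mahler--Lech theorem~\cite{Lech}, the integer zeros of $E$ form a finite set together with finitely many residue classes. As $E(0)\ne0$, there is a modulus $L$ such that $E$ has only finitely many zeros in $L\Z$. Thus all but finitely many terms of $\omega_0+\frac{2\pi L}P\Z$ lie in $Z$, and a suitable subprogression avoids the exceptions.
\end{proof}

\section{Stable Reconstruction}\label{sec:stable}

We first transfer information from dense samples to the real line. No uniform bound on the signals is needed for this.

\begin{lemma}\label{lem:limit}
Let $\T_i\to0$, let $X_i$ be a translate of $\T_i\Z$, and let $u_i\in\B_\Omega$. Suppose that functions $f_i$ with $\int_t^{t+1}|f_i|\le C(1+|t|)$ converge vaguely to a measure $m$, and that $\sup_{X_i}|u_i-\varphi*f_i|\to0$. Then $m$ has spectrum in $[-\Omega,\Omega]\cup Z$.
\end{lemma}

\begin{proof}
Let $\psi$ be a Schwartz function whose spectrum is compact and disjoint from $[-\Omega,\Omega]$. For large $i$, Poisson summation gives $\T_i\sum_{X_i}\psi u_i=\int\psi u_i=0$. Hence $\int K_if_i\to0$, where
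\[
K_i(s)=\T_i\sum\nolimits_{t\in X_i}\psi(t)\varphi(t-s).
\]
This is a Riemann sum for $K(s)=\int\psi(t)\varphi(t-s)\,\d t$. Since $\varphi$ is Riemann integrable,
\[
|K_i(s)-K(s)|\le o(1)\sup\nolimits_{|x|\le\alpha+1}\bigl(|\psi|+|\psi'|\bigr)(s+x),
\]
with $o(1)$ independent of $s$. It follows that $\int\psi\,(\varphi*m)=\int K\,\d m=0$. So $\widehat\varphi\,\widehat m$ is supported in $[-\Omega,\Omega]$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $j_\alpha$ have a Riemann integrable speed.
\begin{enumerate}[label=(\alph*)]
\item If $j_\alpha$ is not resonant, then for all $\Omega,\sigma>0$ there is $\T_0>0$ such that $\B_\Omega\times\Q_\sigma$ is stable at every $\T\le\T_0$. The numbers $\T_0$, $C$ and $\eps_0$ depend only on $j_\alpha,\gamma,\Omega$ and $\sigma$.
\item If $\widehat\varphi$ vanishes on $\omega_0+\frac{2\pi}P\Z$, then estimate~\eqref{S2} fails on $\B_\Omega\times\Q_\sigma$ for every $\sigma<P$ and all $\Omega,\T>0$.
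\end{enumerate}
\end{theorem}

\begin{proof}
Assume first that $j_\alpha$ is not resonant.

\smallskip
\underline{Step 1:} Given $0<\delta<\sigma/4$, we show that $\|q-k\|_*\le\delta$ for some $k\in\Z$ whenever $\T$ and $\eps$ are small enough. It suffices to find, for each $t$, an integer $k(t)$ with $\int_t^{t+2\sigma}|q-k(t)|\le\delta$. Indeed, two windows that overlap in length at least $\sigma$ must then have the same integer.

Suppose that this fails along a sequence with $\T_i\to0$ and $\eps_i\to0$. Translate the offending windows to $[0,2\sigma]$, and use the integer ambiguity to arrange $Q_i(0)=\tilde Q_i(0)=0$. Along a subsequence, $q_i\to q=Q-\tilde Q$ with $Q,\tilde Q\in\Q_\sigma$, and $q$ is not constant. By Lemma~\ref{lem:limit} with $f_i=\gamma q_i$, the spectrum of $q$ lies in $[-\Omega,\Omega]\cup Z$. Proposition~\ref{prop:rigid}(a), applied to $m=q'$, gives a contradiction.

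\smallskip
\underline{Step 2:} We show that there are $\delta,C,\T_1>0$ such that
\begin{equation}\label{eq:local}
\T\le\T_1,\quad\|q\|_*\le\delta\qquad\Longrightarrow\qquad\|q\|_*\le C\eps .
\end{equation}
Otherwise there is a sequence with $\T_i\to0$, $0<\delta_i=\|q_i\|_*\to0$ and $\eps_i/\delta_i\to0$. By Lemma~\ref{lem:match}, $q_i$ consists of pulses of width at most $\delta_i$, attached to the jumps of $Q_i$. Translate a jump whose pulse has width at least $\delta_i/3$ to the origin. Along a subsequence, $q_i/\delta_i$ converges vaguely to
\begin{equation}\label{eq:tangent}
m=\sum\nolimits_pa_p\delta_{\tau_p},\qquad a_p=\lim_{i\to\infty}\frac{s_p(\tilde\tau_{p,i}-\tau_{p,i})}{\delta_i},
\end{equation}
where the points $\tau_p=\lim_i\tau_{p,i}$ are $\sigma$-separated, $|a_p|\le1$ and $|m(\{0\})|\ge1/3$. Apply Lemma~\ref{lem:limit} to $u_i/\delta_i$ and $\gamma q_i/\delta_i$. Proposition~\ref{prop:rigid}(b) then gives a contradiction.

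\smallskip
\underline{Step 3:} Steps 1 and 2 prove~\eqref{S2}, and we may normalize $k=0$. If $\Omega\T\le1$, Bernstein's inequality gives $\|u\|_\infty\le2\sup_n|u(n\T)|$. Consequently,
\begin{equation}\label{eq:ufromq}
\|u\|_\infty\le2\eps+2\gamma\|\varphi\|_\infty(1+\alpha/\sigma)\|q\|_*,
\end{equation}
which proves~\eqref{S1} and part (a).

\smallskip
\underline{Step 4:} For (b), choose $x$ such that $\varphi$ is continuous at all points $n\T-x-pP$ with $n,p\in\Z$. Almost every $x$ has this property, and~\eqref{eq:poisson} then holds at all $t=n\T-x$. Put
\[
\tau_p=x+pP,\qquad s_p=(-1)^p,\qquad a_p=\max\{0,1-|p|/L\}\cos(\omega_0pP).
\]
Take $g=\tilde g=0$. Let $Q$ and $\tilde Q$ start at zero and jump by $s_p$ at $\tau_p$ and at $\tau_p+\delta s_pa_p$, respectively, for $|p|\le L$. For small $\delta>0$ both lie in $\Q_\sigma$, and $\|q-k\|_*\ge\delta$ for every $k$. Only finitely many samples differ, and for them
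\[
\varphi*q(n\T)=\delta\sum\nolimits_pa_p\varphi(n\T-\tau_p)+o(\delta).
\]
The sum involves at most $1+\alpha/P$ consecutive indices, across which the envelope of $a_p$ varies by $O(1/L)$. By the real part of~\eqref{eq:poisson}, the sum is $O(1/L)$ uniformly in $n$. Letting $\delta\to0$ and then $L\to\infty$ gives $\eps/\delta\to0$.
\end{proof}

For the delayed encoder with a nonresonant transition, part (a) applies with $\sigma$ equal to the reset time. One sampling period and one error bound then serve all amplitudes and durations. The derivative bounds used in~\cite{BJ} to secure the return property are not needed. For $\Mod_H$, part (a) applies with~\eqref{eq:sep}.

Stability also allows reconstruction from a sliding window of fixed length.

\begin{corollary}
Let $\B_\Omega\times\Q_\sigma$ be signal stable at $\T$ with constants $C,\eps_0$. For $A>0$ and $0<\eta\le\eps_0$ there is $K$ with the following property. If $\|g\|_\infty,\|\tilde g\|_\infty\le A$ and the samples differ by at most $\eta$ for $|n|\le K$, then $|u-k\gamma|\le2C\eta$ on $[0,\T]$ for some $k\in\Z$.
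\end{corollary}

\begin{proof}
Take counterexamples with $K\to\infty$. Subtracting the same integer from both counters does not change the difference of the outputs, so we may assume $Q(0)=0$. The sample at $0$ then bounds $\tilde Q(0)$. A subsequential limit has $\eps\le\eta$ and $\|u-k\gamma\|_\infty\ge2C\eta$ for all $k$, contrary to~\eqref{S1}.
\end{proof}

\subsection{Explicit sampling rates}

We begin with the elementary case in which the affected samples can be discarded, an idea used for ideal folds in~\cite{BK,RS}. Call an index $n$ \emph{clean} if $g-g_\lambda$ takes the same value at $n\T$ and $(n+1)\T$, and this value lies in $\gamma\Z$. The next statement needs neither separation nor any assumption on the folding function.

\begin{proposition}\label{prop:clean}
Fix $D,N\ge0$. Consider all encodings of signals in $\B_\Omega$ for which each interval $I$ contains at most $D|I|+N$ points $n\T$ with $n$ not clean. This class is signal stable if $1/\T>\Omega/\pi+2D$.
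\end{proposition}

\begin{proof}
Let $X$ consist of the points $n\T$ with $n$ clean for both encodings, and write $\Delta_\T u=u(\cdot+\T)-u$. On $X$ we have $|\Delta_\T u|\le2\eps$, so~\eqref{eq:beurling} gives $\|\Delta_\T u\|_\infty=O(\eps)$. At each point of $X$, the value of $u$ is within $\eps$ of a multiple $k\gamma$. The gaps of $X$ are uniformly bounded, so $k$ is the same at all these points when $\eps$ is small. Now apply~\eqref{eq:beurling} to $u-k\gamma$.
\end{proof}

The return property with a fixed $\rho$ gives $D=0$. Hence the signals covered by~\cite[Theorem~6]{BJ} are recovered stably at every $\T<\pi/\Omega$, for all three encoders, with constants depending on $\rho$.

For $Q\in\Q_\sigma$ one can take $D=(\alpha/\T+2)/\sigma$, but then the condition fails for every $\T$ as soon as $\alpha\ge\sigma/2$. For polynomial transitions we remove the dependence of the rate on $\alpha$. We use the iterated differences proposed in~\cite{BJ}, followed by a local moment argument in the spirit of~\cite{VMB}.

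\begin{theorem}\label{thm:poly}
Let $j_\alpha$ agree on $[0,\alpha]$ with a polynomial $J$ of degree $d\ge2$, and put $\ell=d+1$. The class $\B_\Omega\times\Q_\sigma$ is stable at $\T$ if
\[
\frac1\T>\frac\Omega\pi+\frac{4\ell}\sigma\qquad\text{and}\qquad\alpha>3\ell\T .
\]
For every $\alpha>0$, it is signal stable at $\T$ if $1/\T>\Omega/\pi+8\ell/\sigma$.
\end{theorem}

\begin{proof}
If $\alpha\le3\ell\T$, the second claim follows from Proposition~\ref{prop:clean}, since $2D\le(6\ell+4)/\sigma\le8\ell/\sigma$. It remains to prove the first claim.

The function $r=\varphi*q$ is continuous and piecewise polynomial of degree at most $d$. Its knots come from four $\sigma$-separated families, namely the starting and end points of the transients of $Q$ and of $\tilde Q$. We have $\Delta_\T^\ell r(n\T)=0$ unless $(n\T,(n+\ell)\T)$ contains a knot, and each knot excludes at most $\ell$ indices. At the remaining indices $|\Delta_\T^\ell u|\le2^\ell\eps$. By~\eqref{eq:beurling}, $\|\Delta_\T^\ell u\|_\infty=O(\eps)$, and hence
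\begin{equation}\label{eq:diff}
\Delta_\T^\ell r(n\T)=O(\eps)\qquad\text{uniformly in }n\in\Z .
\end{equation}

Group the knots, counted with multiplicity, into clusters by joining neighbours at distance at most $\ell\T$. Since $4\ell\T<\sigma$, a cluster cannot contain five consecutive knots. Its convex hull $I$ therefore has length at most $3\ell\T$ and contains at most one knot of each family. Place the origin in $I$.

On the closed intervals of length $\ell\T$ to the left and right of $I$, the function $r$ equals polynomials $r_-$ and $r_+$. Each of these intervals contains at least $\ell$ samples. By~\eqref{eq:diff}, $r-r_-=O(\eps)$ at the samples of the right interval, so the coefficients of $r_+-r_-$ are $O(\eps)$. With $\mu=q'$ and $I'=I-\alpha$, which is disjoint from $I$, we have
\begin{align*}
r_+(t)-r_-(t)&=\int_IJ(t-s)\,\d\mu(s)+\int_{I'}\bigl(1-J(t-s)\bigr)\,\d\mu(s)\\
&=\mu(I')+\sum_{l=0}^d\frac{(-1)^l}{l!}M_lJ^{(l)}(t),\qquad M_l=\int_Is^l\,\d\mu-\int_{I'}s^l\,\d\mu .
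\end{align*}
Since $J^{(l)}$ has degree $d-l$ and $d\ge2$, both $M_0$ and $M_1$ are $O(\eps)$. The same holds for $M_2$ if $\mu(I')=0$.

The integer $M_0$ vanishes for small $\eps$, so $\mu(I)=\mu(I')$. On each of the two intervals, $\mu$ is a sum of at most two signed unit masses. If the common total mass were nonzero, $\mu$ would have one sign on both intervals, and $|M_1|\ge\alpha-3\ell\T$. This is impossible for small $\eps$. Thus $\mu|_I=\delta_x-\delta_y$ and $\mu|_{I'}=\delta_{x'}-\delta_{y'}$, where $x=y$ and $x'=y'$ are allowed. Now
\[
(x-y)(x+y-x'-y')=M_2-(x'+y')M_1=O(\eps),
\]
and the second factor on the left is at least $2(\alpha-3\ell\T)$. Hence $x-y=O(\eps)$.

It follows that $q$ equals one integer $k$ outside a family of pulses of height one and width $O(\eps)$, with at most one pulse per jump of $Q$. This is~\eqref{S2}. It gives $u-k\gamma=O(\eps)$ on $\T\Z$, and~\eqref{eq:beurling} yields~\eqref{S1}.
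\end{proof}

For joint recovery of signal and folds, a term proportional to $1/\sigma$ cannot be avoided.

\begin{proposition}\label{prop:rate}
If $1/\T<\Omega/\pi+1/\sigma$, then $\B_\Omega\times\Q_\sigma$ contains two pairs with equal samples that are not related by the integer ambiguity.
\end{proposition}

\begin{proof}
Choose $\sigma'>\sigma$ with $1/\T<\Omega/\pi+1/\sigma'$ and put $L=N\T$. The $L$-periodic elements of $\B_\Omega$ form a space of dimension at least $\Omega L/\pi-1$. Consider $L$-periodic counters with values in $\{0,1\}$ and $2\lfloor L/(2\sigma')\rfloor$ jumps per period, each varying in a small interval around equispaced positions. For large $N$ this gives more than $N$ real parameters. The $N$ samples in a period depend continuously on them, so by invariance of domain the sampling map is not injective.
\end{proof}

\subsection{Linear transition and critical bandwidth}

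Let now $\varphi=\alpha^{-1}\mathbf 1_{[0,\alpha]}$, so that $\Mod_H$ is the encoder of~\cite{FKB}. This transition is resonant. However, the counterexample in Theorem~\ref{thm:main}(b) chooses the folds freely, whereas $\Mod_H$ ties them to the signal through~\eqref{eq:rule}. We determine exactly when this restores stability. Let $\Hy_{\Omega,A}$ be the class of pairs that $\Mod_H$ produces from $g\in\PW_\Omega$ with $\|g\|_\infty\le A$, when it is started before $|g|$ first reaches $\lambda$.

\begin{theorem}\label{thm:linear}
Let $j_\alpha$ be linear on $[0,\alpha]$ and let $0<h<2\lambda$.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha\Omega<\pi$, then for every $A>0$ there is $\T_0>0$ such that $\Hy_{\Omega,A}$ is stable at every $\T\le\T_0$, with constants independent of $\T$.
\item If $\alpha\Omega\ge\pi$ and $A\ge2\lambda$, then $\Hy_{\Omega,A}$ is not signal stable at any $\T>0$.
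\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $\sigma$ from~\eqref{eq:sep}. Let $\overline\Hy\supset\Hy_{\Omega,A}$ consist of all $(g,Q)\in\B_\Omega\times\Q_\sigma$ that satisfy $\|g\|_\infty\le A$, $|Q|\le(A+\lambda)/\gamma$ and~\eqref{eq:rule}. This class is closed under translations and local limits.

\smallskip
\underline{Step 1:} We prove~\eqref{eq:local} on $\overline\Hy$. If it fails, we obtain a nonzero measure $m$ as in~\eqref{eq:tangent}. We may assume that $(g_i,Q_i)\to(g,Q)\in\overline\Hy$, so that the $\tau_p$ are the jumps of $Q$. By~\eqref{eq:ufromq}, we may also assume that $u_i/\delta_i\to v\in\B_\Omega$. Away from the points $\tau_p$ and $\tau_p+\alpha$,
\[
v(t)=\tfrac\gamma\alpha\,m\bigl((t-\alpha,t)\bigr).
\]
The right side is a step function and $v$ is continuous. So $v$ is a constant $c$, and $m$ is $\alpha$-periodic. In particular, $m$ has an atom at every point of $\alpha\Z$.

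By Lemma~\ref{lem:match} and~\eqref{eq:rule}, $g_i(\tau_{p,i})=\tilde g_i(\tilde\tau_{p,i})$. Equivalently, $g_i(\tilde\tau_{p,i})-g_i(\tau_{p,i})=u_i(\tilde\tau_{p,i})$. Dividing by $\delta_i$ and passing to the limit gives
\begin{equation}\label{eq:slope}
a_p\,g'(\tau_p)=c\,s_p\qquad\text{for all }p .
\end{equation}
If $c=0$, then $g'$ vanishes on $\alpha\Z$. Since $\alpha\Omega<\pi$, the function $g$ is constant, which contradicts~\eqref{eq:rule} at two consecutive jumps. Hence $c\ne0$. Next,~\eqref{eq:rule} gives
\[
s_p\,g(\tau_p)=\tfrac\gamma2\bigl(Q(\tau_p)^2-Q(\tau_p-)^2\bigr)+\tfrac h2 .
\]
Multiply~\eqref{eq:slope} by $g(\tau_p)$ and sum over the $N_L\ge L$ jumps in $[0,L\alpha)$, where $L$ is a positive integer. The squares telescope, so
\begin{equation}\label{eq:energy}
\int_{[0,L\alpha)}gg'\,\d m=\tfrac12c\,h\,N_L+O(1).
\end{equation}

On the other hand, $g^2/2\in\B_{2\Omega}$, and the multiplier $\i\omega/(\e^{\i\alpha\omega}-1)$ is smooth near $[-2\Omega,2\Omega]$ because $2\Omega<2\pi/\alpha$. Therefore $gg'=F(\cdot+\alpha)-F$ for a bounded continuous function $F$. Since $m$ is $\alpha$-periodic, the left side of~\eqref{eq:energy} also telescopes and stays bounded as $L\to\infty$. This contradicts $ch\ne0$.

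\smallskip
\underline{Step 2:} Take $\delta$ from~\eqref{eq:local}, and put $\delta'=\delta/(1+\sigma/\alpha)$ and $W(t)=\int_t^{t+\alpha}|q|$. Then $\sup W\le\delta'$ implies $\|q\|_*\le\delta$. We claim that $W<\delta'$ for two pairs in $\Hy_{\Omega,A}$ whenever $\T$ and $\eps$ are small.

The function $W$ is continuous and vanishes near $-\infty$. If the claim fails along a sequence, we translate points with $W=\delta'$ to the origin and pass to a limit. This yields two pairs in $\overline\Hy$ with $W(0)=\delta'$ and $u=\gamma\varphi*q$ on $\R$. The bounded entire function $u$ is piecewise linear on $\R$, hence constant. So $q$ is $\alpha$-periodic and $W\equiv\delta'$. Thus $0<\|q\|_*\le\delta$ while $\eps=0$, contrary to Step~1. Now~\eqref{eq:local} and~\eqref{eq:ufromq} prove (a).

\smallskip
\underline{Step 3:} For (b), consider
\[
g_*(t)=\frac\gamma2+\frac h2\cos\frac{\pi t}\alpha+\frac\gamma\pi\sin\frac{\pi t}\alpha .
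\]
It satisfies $\|g_*-\gamma/2\|_\infty<\lambda$, so $\|g_*\|_\infty<2\lambda$. For inputs with values in $(-\lambda,\lambda+\gamma)$, the counter switches from $0$ to $1$ at the level $\lambda$ and back at the level $\lambda-h$. For $g_*$ these switches occur at the times $p\alpha$, with slopes $(-1)^p\gamma/\alpha$.

We approximate $g_*$ in $\PW_\Omega$ while keeping control of all slopes. Fix $\T$, and choose $x$ with $(x+\alpha\Z)\cap\T\Z=\emptyset$. With $\sinc t=(\sin t)/t$, small $\eta>0$ and $\xi\in[0,\eta]$, put
\[
g=g_\eta+\xi w_\eta,\qquad g_\eta(t)=g_*\bigl((1-\eta)(t-x)\bigr)\sinc^2\frac{\pi\eta t}{2\alpha},\qquad w_\eta(t)=\sinc(\eta^2t).
\]
Then $g\in\PW_{\pi/\alpha}\subset\PW_\Omega$ and $\|g\|_\infty<2\lambda$, and the values of $g$ lie in a compact subset of $(-\lambda,\lambda+\gamma)$. All folds occur at times $O(1/\eta)$, also after a sufficiently small perturbation of $g$. This is clear if both switching levels are nonzero. If $h=\lambda$, then $\min g_*<0$, so each upward fold is followed by a downward fold within time $3\alpha$.

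Call $\xi$ \emph{bad} if $g(t)=b\in\{\lambda,\lambda-h\}$ and $|g'(t)|\le\eta^4$ for some $|t|\le\eta^{-2}$. On this interval $w_\eta>1/2$. A bad $\xi$ is thus a value of $(b-g_\eta)/w_\eta$ at a point where the derivative of this function has modulus at most $2\eta^4$. The bad values have measure at most $8\eta^2<\eta$, and we fix a $\xi$ that is not bad.

On $|t|\le\eta^{-1/2}$ we have $g=g_*(\cdot-x)+O(\eta^{1/2})$ in the $C^1$ norm. The folds there satisfy $|g'(\tau_p)|=\gamma/\alpha+o(1)$, and on bounded intervals they converge to $x+\alpha\Z$. Together with the choice of $\xi$, this gives
\begin{equation}\label{eq:trans}
|g'(\tau_p)|^{-1}\le C(1+|\tau_p|)^8
\end{equation}
for all folds, uniformly for small $\eta$.

\smallskip
\underline{Step 4:} Given $\kappa>0$, choose a Schwartz function $v\in\PW_\Omega$ with $v(0)=1$ and $\alpha\|v'\|_\infty<\kappa$. Let $\tilde g=g+\delta v$. All relevant level crossings are transversal. So for fixed $\eta$ and $\delta\downarrow0$, no fold appears or disappears, and $\tau_p$ moves by $-\delta v(\tau_p)/g'(\tau_p)+o(\delta)$. At a sample $t$ that is not an endpoint of a transient,
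\begin{equation}\label{eq:variation}
\frac{\tilde g_\lambda(t)-g_\lambda(t)}\delta\longrightarrow v(t)-\frac\gamma\alpha\sum_{\tau_p\in[t-\alpha,t]}\frac{v(\tau_p)}{|g'(\tau_p)|}.
\end{equation}
At any sample, the upper limit of the modulus of the quotient is at most the sum of the moduli of the terms on the right. Apart from finitely many samples, the quotient equals $v(t)$.

By~\eqref{eq:sep},~\eqref{eq:trans} and the decay of $v$, this sum of moduli is below $\kappa$ for $|t|\ge L$, with $L$ independent of $\eta$. For the finitely many samples with $|t|<L$, the choice of $x$ ensures that, for small $\eta$, the interval $[t-\alpha,t]$ contains exactly one fold, and that this fold is an interior point. The right side of~\eqref{eq:variation} is then $v(t)-v(\tau_p)+o(1)$ as $\eta\to0$, which is also below $\kappa$ in modulus.

Fixing a small $\eta$ and then a small $\delta$, we obtain $\eps\le2\kappa\delta$, whereas $\|u-k\gamma\|_\infty\ge\delta$ for every $k$. Since $\kappa$ is arbitrary,~\eqref{S1} fails.
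\end{proof}

\section{Comparison of the Recovery Guarantees}\label{sec:comparison}

Table~\ref{tab} lists the sufficient conditions. The first two rows have the same hypotheses. The last three allow any number of overlapping transients, and their constants do not depend on how long the folding lasts. They require faster sampling, as Proposition~\ref{prop:rate} shows they must when signal and freely placed folds are recovered together.

\begin{table}[h]
\caption{Sufficient conditions for recovery from generalized modulo samples.}\label{tab}
\centering
\begin{tabular}{lllll}
\toprule
Result & Transition & Signals and folds & Sampling & Conclusion\\
\midrule
\cite[Theorem~6]{BJ} & any & $\PW_\Omega$, return property & $\T<\pi/\Omega$ & recovery from exact data\\
Proposition~\ref{prop:clean} & any & $\PW_\Omega$, return property & $\T<\pi/\Omega$ & \eqref{S1}, for fixed $\rho$\\
Theorem~\ref{thm:main} & nonresonant & $\B_\Omega\times\Q_\sigma$ & $\T\le\T_0$ & \eqref{S1}, \eqref{S2}\\
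Theorem~\ref{thm:poly} & polynomial, $d\ge2$ & $\B_\Omega\times\Q_\sigma$ & $1/\T>\Omega/\pi+8(d+1)/\sigma$ & \eqref{S1}\\
Theorem~\ref{thm:linear} & linear, $\alpha\Omega<\pi$ & $\Hy_{\Omega,A}$ & $\T\le\T_0$ & \eqref{S1}, \eqref{S2}\\
\bottomrule
\end{tabular}
\end{table}

The shape of the transition can decide whether stable recovery is possible. Suppose that $\alpha\Omega\ge\pi$. With the linear transition, $\Mod_H$ admits no Lipschitz error bound at any sampling rate, already for amplitudes up to $2\lambda$. With the quadratic or cubic transition of the same length, Theorem~\ref{thm:poly} gives such a bound, at an explicit rate, under every amplitude bound.

\section{Conclusion}\label{sec:conclusion}

For separated folds, stable recovery from generalized modulo samples requires neither the return property nor samples outside the transients. Among transitions with Riemann integrable speed, joint stability for all separated folding patterns is characterized by the absence of a progression of Fourier zeros. For the resonant linear transition, the folding rule of $\Mod_H$ restores stability at all amplitudes exactly below the bandwidth $\pi/\alpha$. The following problems remain open:
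\begin{itemize}
\item finding efficient decoders that attain these bounds, and effective values of $\T_0$;
\item closing the gap between the constants in Theorem~\ref{thm:poly} and Proposition~\ref{prop:rate};
\item treating $\Mod_\lambda^{h,j_\alpha}$ when its folds are not separated and its transients cover most samples.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Shannon} C.~E. Shannon, ``Communication in the presence of noise,'' \emph{Proc. IRE}, vol.~37, pp.~10--21, 1949.
\bibitem{BKR} A.~Bhandari, F.~Krahmer, and R.~Raskar, ``On unlimited sampling and reconstruction,'' \emph{IEEE Trans. Signal Process.}, vol.~69, pp.~3827--3839, 2021.
\bibitem{BK} A.~Bhandari and F.~Krahmer, ``On identifiability in unlimited sampling,'' in \emph{Proc. SampTA}, 2019.
\bibitem{RO} E.~Romanov and O.~Ordentlich, ``Above the Nyquist rate, modulo folding does not hurt,'' \emph{IEEE Signal Process. Lett.}, vol.~26, pp.~1167--1171, 2019.
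\bibitem{RS} J.~L. Romero and I.~Shafkulovska, ``Stability in unlimited sampling,'' arXiv:2603.24425, 2026.
\bibitem{FKB} D.~Florescu, F.~Krahmer, and A.~Bhandari, ``The surprising benefits of hysteresis in unlimited sampling: Theory, algorithms and experiments,'' \emph{IEEE Trans. Signal Process.}, vol.~70, pp.~616--630, 2022.
\bibitem{BJ25} M.~Beckmann and J.~Jeschke, ``Orthogonal matching pursuit based reconstruction for modulo hysteresis operators,'' in \emph{Proc. SampTA}, 2025.
\bibitem{BJ} M.~Beckmann and J.~Jeschke, ``Generalized modulo hysteresis encoding,'' arXiv:2608.01270, 2026.
\bibitem{Beurling} A.~Beurling, ``Balayage of Fourier--Stieltjes transforms,'' in \emph{The Collected Works of Arne Beurling}, vol.~2. Birkh\"auser, 1989.
\bibitem{Meyer} Y.~Meyer, \emph{Nombres de Pisot, nombres de Salem et analyse harmonique}, Lecture Notes in Math., vol.~117. Springer, 1970.
\bibitem{KL} M.~N. Kolountzakis and J.~C. Lagarias, ``Structure of tilings of the line by a function,'' \emph{Duke Math. J.}, vol.~82, pp.~653--678, 1996.
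\bibitem{LO15} N.~Lev and A.~Olevskii, ``Quasicrystals and Poisson's summation formula,'' \emph{Invent. Math.}, vol.~200, pp.~585--606, 2015.
\bibitem{LO17} N.~Lev and A.~Olevskii, ``Fourier quasicrystals and discreteness of the diffraction spectrum,'' \emph{Adv. Math.}, vol.~315, pp.~1--26, 2017.
\bibitem{Cohen} P.~J. Cohen, ``On a conjecture of Littlewood and idempotent measures,'' \emph{Amer. J. Math.}, vol.~82, pp.~191--212, 1960.
\bibitem{Rosenthal} H.~P. Rosenthal, ``Projections onto translation-invariant subspaces of $L^p(G)$,'' \emph{Mem. Amer. Math. Soc.}, no.~63, 1966.
\bibitem{Lech} C.~Lech, ``A note on recurring series,'' \emph{Ark. Mat.}, vol.~2, pp.~417--421, 1953.
\bibitem{VMB} M.~Vetterli, P.~Marziliano, and T.~Blu, ``Sampling signals with finite rate of innovation,'' \emph{IEEE Trans. Signal Process.}, vol.~50, pp.~1417--1428, 2002.
\end{thebibliography}

\end{document}
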